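# On the range of parametric families for sampling correlated binary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schäfer (2011) asserts that binary distributions with generalized linear conditionals reproduce arbitrary means and correlations. We show that this fails in dimension four and determine how much of it can be recovered. With a truncated linear link, all means in $[p,1-p]$ and all correlation matrices are matched exactly, by a unique parameter, once the correlations are multiplied by a factor of order $p/\log d$. For means $1/2$, the best such factor is asymptotically $1/(4\log d)$, and regression on residuals doubles it. Among all families which are determined coordinate by coordinate, the optimal factor is asymptotically $p/[2(1-p)\log d]$, even for moments known to be feasible.

**Keywords** Correlated binary data · Conditionals families · Attainable correlations

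## 1 Introduction

Simulation studies, risk models and Monte Carlo algorithms call for random binary vectors with given means and correlations. In high dimension $d$, one wants a family with $d(d+1)/2$ parameters which is cheap to sample. For use as a Metropolis–Hastings proposal, it should also be cheap to evaluate point-wise.

Schäfer (2011, Theorem 3.2) states that the $\mu$-conditionals family achieves this for every monotonic differentiable bijective link $\mu$. The claim is that each moment matrix with positive definite covariance which obeys the pairwise Fréchet bounds is attained by a unique parameter. These conditions are known not to guarantee that any binary distribution exists (Chaganty and Joe, 2006; Huber and Marić, 2017). We show that the statement also fails for moments of a strictly positive distribution, so it has to be replaced by a quantitative one.

When fitting breaks down, Schäfer (2011, Section 5.1) keeps the means and multiplies all correlations by a factor $\lambda$. Fix $p\in(0,1/2]$. We call the supremum of the factors that work for all means in $[p,1-p]$ and all correlation matrices the *scope* of a family. Put

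$$
\lambda_d:=\frac{p}{2(1-p)\log d},\qquad \rho:=\max\Big\{2p(1-p),\frac3{16}\Big\}.
$$

We prove the following as $d\to\infty$. In the first three statements, the moments are matched exactly and the parameter is unique.

1. The $\mu$-conditionals family with truncated linear link has scope at least $(\rho-o(1))\lambda_d$. For $p=1/2$, its scope equals $(1+o(1))/(4\log d)$.
2. A variant with the same cost of sampling and evaluation has scope at least $(4p(1-p)-o(1))\lambda_d$.
3. A family with latent Gaussian variables has scope $(1+o(1))\lambda_d$ for every $p$.
4. Suppose that, within a family, the law of the first coordinates depends only on their own moments. Then the scope is at most $(1+o(1))\lambda_d$, even if only moments of strictly positive distributions are requested.

By comparison, the standard families of Emrich and Piedmonte (1991) and Qaqish (2003) have scope $O(d^{-1/3})$ and $O(d^{-1/2})$. Linear programming reaches all feasible moments, but has exponential worst-case cost (Caprara et al., 2014; Wong and Ben Chaouch, 2026).

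The closest earlier result is that the Grothendieck constant of the complete graph has order $\log d$ (Nemirovski et al., 1999; Megretski, 2001; Charikar and Wirth, 2004; Alon et al., 2006). By duality, the set of *all* binary distributions therefore has scope of order $1/\log d$ for $p=1/2$. That result gives neither a guarantee for conditionals families nor an obstruction for feasible moments.

Section 2 fixes notation and gives the counterexample. Sections 3, 4 and 5 treat the three families. Section 6 proves the upper bounds, and Section 7 compares the families.

## 2 Preliminaries on random binary vectors

### 2.1 Shrunken cross-moments

Let $\mathbb B:=\{0,1\}$. The cross-moment matrix of a random vector $X\in\mathbb B^d$ is $\mathbb E(XX^\top)$.

**Definition.** A *target* is a symmetric matrix $M$ with $m:=\operatorname{diag}(M)\in(0,1)^d$ and $M-mm^\top\succeq0$. Its correlation matrix $C$ has entries $c_{ij}:=(m_{ij}-m_im_j)/(s_is_j)$, where $s_i^2:=m_i(1-m_i)$. A target is *feasible* if it is the cross-moment matrix of a strictly positive distribution.

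We write $M(\lambda)$ for the target with mean $m$ and correlation matrix $(1-\lambda)I+\lambda C$. If $M$ belongs to some binary distribution and $\lambda<1$, then $M(\lambda)$ is feasible, by mixing with the product distribution. The matrices $M(\lambda)$ with means in $[p,1-p]$ form the set

$$
\mathcal M_d(p,\lambda):=\{M:\ m\in[p,1-p]^d,\ C\succeq(1-\lambda)I\},
$$

which increases with $\lambda$. Throughout, $s^2:=p(1-p)$ and $\kappa^2:=p/(1-p)$, so that $\lambda_d=\kappa^2/(2\log d)$. To *pad* a target means to append uncorrelated coordinates with mean $1/2$.

### 2.2 Nested families

**Definition.** A family of distributions on $\mathbb B^d$ is *nested* if, for every $n$, any two members with the same cross-moments of $X_{1:n}$ give the same law to $X_{1:n}$.

**Definition** (Schäfer, 2011). Let $\mu\colon\mathbb R\to[0,1]$ be monotonic and $A$ lower triangular. The *$\mu$-conditionals family* $q_A^\mu$ is given by

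$$
q_A^\mu(x_i=1\mid x_{1:i-1})=\mu\Big(a_{ii}+\sum_{j<i}a_{ij}x_j\Big).
$$

**Proposition 2.1.** *Every $\mu$-conditionals family is nested.*

*Proof.* Suppose two members share the law of $X_{1:i-1}$ and the cross-moments of $X_{1:i}$. Let $h,h'$ be the arguments of $\mu$ at step $i$. Then $\mu(h)-\mu(h')$ is orthogonal to $1,X_1,\dots,X_{i-1}$, so $\mathbb E([\mu(h)-\mu(h')][h-h'])=0$. The integrand has constant sign, whence $\mu(h)=\mu(h')$ almost surely. The claim follows by induction. ∎

**Proposition 2.2.** *The $4\times4$ target with $m=(\frac12,\frac12,\frac12,\frac14)$, and with $m_{ij}=\frac14$ and $m_{i4}=\frac7{32}$ for distinct $i,j\le3$, is feasible. No nested family containing the product distributions attains it.*

*Proof.* The target is $M(3/4)$, where $M$ belongs to the uniform distribution on $\{1000,0100,0010,1111\}$. In a family as described, $X_1,X_2,X_3$ must be independent. Hence $\mathbb E(X_4[X_1+X_2+X_3-2])\le1/8$, whereas the target prescribes $5/32$. ∎

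This disproves Theorem 3.2 of Schäfer (2011) for every link admitted there.

### 2.3 Linear predictors

Let $M\in\mathcal M_d(p,\lambda)$ with $\lambda\le1/2$, and suppose that $X_{1:i-1}$ already has the prescribed moments. Put $Y_j:=(X_j-m_j)/s_j$, so that $|Y_j|\le1/\kappa$. For random variables, $\|\cdot\|$ is the $L^2$ norm.

Let $K_i:=\operatorname{span}(1,Y_1,\dots,Y_{i-1})$, with orthogonal projection $\Pi_i$. Define the *linear predictor* $\ell_i\in K_i$ by $\mathbb E(\ell_i)=0$ and $\mathbb E(\ell_iY_j)=c_{ij}$ for $j<i$, and put $\eta_j:=Y_j-\ell_j$. A new coordinate with $f_i:=\mathbb E(Y_i\mid X_{1:i-1})$ has the prescribed moments if and only if

$$
\Pi_if_i=\ell_i.\tag{1}
$$

**Lemma 2.3.** *For $j<i$ and $g\in K_i$,*

$$
\|\ell_i\|^2\le\lambda,\qquad|\mathbb E(\ell_i\eta_j)|\le\lambda,\qquad1-\lambda\le\|\eta_j\|^2\le1,\qquad\|g\|_\infty^2\le2d\kappa^{-2}\|g\|^2 .
$$

*Proof.* Let $S$ be the Schur complement in $C$ of the leading block of order $j-1$. Then $S-(1-\lambda)I$ is positive semidefinite with diagonal at most $\lambda$, so all its entries are at most $\lambda$ in absolute value. We have $S_{jj}=\|\eta_j\|^2$ and $S_{ij}=\mathbb E(\ell_i\eta_j)$. The choice $j=i$ gives $S_{ii}=1-\|\ell_i\|^2$.

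For $g=b_0+\sum b_jY_j$, we have $\|g\|^2\ge\frac12\sum_{j\ge0}b_j^2$ and $g^2\le d\kappa^{-2}\sum_{j\ge0}b_j^2$. ∎

We use two inequalities for a sum $S$ of martingale differences. If the $j$th difference lies, given the past, in an interval of fixed length $r_j$, then (Hoeffding, 1963)

$$
\mathbb P(|S|\ge t)\le2\exp\Big(-2t^2\Big/\sum r_j^2\Big).\tag{2}
$$

If the differences are bounded by $R$ in absolute value and their conditional variances sum to at most $V$, then (Freedman, 1975)

$$
\mathbb P(|S|\ge t)\le2\exp\big(-t^2/[2V+2Rt/3]\big).\tag{3}
$$

From now on, $\varepsilon\in(0,1/4)$ is fixed. The meaning of "large $d$" and all $O(\cdot)$ and $o(\cdot)$ bounds depend only on $p$ and $\varepsilon$.

## 3 Conditionals families with a linear central part

Qaqish (2003) uses the conditional mean $f_i=\ell_i$, which requires all resulting probabilities to lie in $[0,1]$. The truncated link $\mu_0(x):=\min\{\max\{x,0\},1\}$ always gives a distribution, but with the same coefficients its moments are generally wrong. We show that the coefficients can be corrected. The theorem covers $\mu_0$ as well as suitable differentiable bijections.

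**Theorem 3.1.** *Let $\mu\colon\mathbb R\to[0,1]$ be continuous and nondecreasing, with $\mu(x)=x$ on $[\varepsilon p,1-\varepsilon p]$. Let $d$ be large and $\lambda:=(1-\varepsilon)^3\rho\lambda_d$. For every $M\in\mathcal M_d(p,\lambda)$, exactly one lower triangular matrix $A$ gives $q_A^\mu$ the cross-moment matrix $M$.*

Put $\kappa':=(1-\varepsilon)\kappa$, $\tau:=d^{-\varepsilon/2}$ and $\delta:=\tau^3/d^2$. Define

$$
T_j(x):=[\mu(m_j+s_jx)-m_j]/s_j,\qquad\phi_j(x):=x-T_j(x).
$$

We have $|T_j|\le1/\kappa$. Since $\kappa s_j\le\min\{m_j,1-m_j\}$, the map $T_j$ is the identity on $[-\kappa',\kappa']$. Choosing row $j$ of $A$ is equivalent to choosing $h_j\in K_j$, and then $f_j=T_j(h_j)$.

Let $B_j$ be the event that $|h_k|\ge\kappa'$ for some $k\le j$. We call the first $i-1$ rows *regular* if they produce the prescribed moments and

$$
\|h_j-\ell_j\|\le\tau,\qquad\mathbb P(B_j)\le j\delta\qquad(j<i).
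$$

**Lemma 3.2.** *Let the first $i-1$ rows be regular. If $h\in K_i$ and $\|h-\ell_i\|\le\tau$, then $\mathbb P(B_{i-1}^c\cap\{|h|\ge\kappa'\})\le\delta$.*

*Proof.* Put $\xi_j:=\mathbf 1_{B_j^c}(Y_j-h_j)$. The event $B_j$ is determined by $X_{1:j-1}$, and $f_j=h_j$ outside it. So the $\xi_j$ are martingale differences, with absolute value and conditional range at most $1/s$. Outside $B_j$, the conditional success probability $q$ satisfies $|q-m_j|\le\min\{m_j,1-m_j\}$, hence $q(1-q)\le2s_j^2$. The conditional variance of $\xi_j$ is therefore at most $2$.

Write $B:=B_{i-1}$. Since $\mathbb P(B)\le\tau^3/d$, Lemma 2.3 gives

$$
\|g\mathbf 1_B\|=O(\tau^{3/2})\|g\|\tag{4}
$$

for $g\in K_i$. In particular,

$$
\|\xi_j-\eta_j\|\le\|h_j-\ell_j\|+\|(Y_j-h_j)\mathbf 1_B\|\le2\tau,
$$

so $\|\xi_j\|=1+o(1)$. As $1,\xi_1,\dots,\xi_{i-1}$ are orthogonal and bounded, every $g$ in their span satisfies $\|g\|_\infty=O(\sqrt d)\|g\|$. Thus (4) holds on this span too.

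Expand $h=a_0+\sum_{j<i}a_j(Y_j-h_j)$ and set $u:=a_0+\sum_{j<i}a_j\xi_j$. Then $u=h$ outside $B$. By (4), $\|u-h\|=O(\tau^{3/2})(\|u\|+\|h\|)$, and so $\|u-\ell_i\|\le2\tau$. It follows that

$$
a_j\|\xi_j\|^2=\mathbb E(u\xi_j)=\mathbb E(\ell_i\eta_j)+O(\tau).
$$

Since $\tau=o(\lambda)$, Lemma 2.3 yields

$$
|a_0|\le2\tau,\qquad\sum_{j\ge1}a_j^2\le(1+o(1))\lambda,\qquad\max_{j\ge1}|a_j|\le(1+o(1))\lambda.
$$

Apply (2) and (3) to $u-a_0$ with $t=\kappa'-2\tau$, and note that $t/s\le\kappa/s\le2$. Up to factors $1-o(1)$, the two exponents are at least $2s^2t^2/\lambda$ and $t^2/(4\lambda+4\lambda/3)$. Hence

$$
\mathbb P(|u|\ge\kappa')\le2\exp\big(-(1-o(1))\rho\kappa'^2/\lambda\big)=d^{-2/(1-\varepsilon)+o(1)}\le\delta.\qquad∎
$$

*Proof of Theorem 3.1.* Suppose the first $i-1$ rows are regular. On the ball $\{h\in K_i:\|h-\ell_i\|\le\tau\}$, consider the continuous map

$$
h\mapsto\ell_i+\Pi_i\phi_i(h).
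$$

By Lemma 3.2, $\phi_i(h)$ vanishes outside an event of probability at most $i\delta\le\tau^3/d$. By Lemma 2.3, it is bounded by $O(\sqrt d)$. Thus $\|\phi_i(h)\|=O(\tau^{3/2})\le\tau$, and the ball is mapped into itself.

Brouwer's theorem gives a fixed point $h_i$. It satisfies $\Pi_iT_i(h_i)=\ell_i$, which is (1). By Lemma 3.2, the first $i$ rows are regular, and existence follows by induction.

For uniqueness, let another solution share the first $i-1$ rows and have $i$th row $h'$. The proof of Proposition 2.1 gives $T_i(h')=T_i(h_i)$ almost surely. Outside $B_i$ we have $|h_i|<\kappa'$, so monotonicity forces $h'=h_i$ there. As in (4), we obtain $\|h'-h_i\|=O(\tau^{3/2})\|h'-h_i\|$, and hence $h'=h_i$. ∎

The following estimates are needed in Section 6.

**Corollary 3.3.** *For $\mu=\mu_0$, the solution satisfies $\|f_i-\ell_i\|\le\tau$ and $\|h_i-\ell_i\|_\infty\le\tau\|\ell_i\|_\infty$.*

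*Proof.* Put $g:=h_i-\ell_i=\Pi_i\phi_i(h_i)$. The first bound follows from $f_i-\ell_i=-(I-\Pi_i)\phi_i(h_i)$. Since $|\phi_i(h_i)|\le|h_i|\mathbf 1_{B_i}$, Lemma 2.3 gives

$$
\|g\|_\infty^2\le O(d)\,\mathbb E(g\,\phi_i(h_i))\le O(\tau^3)\,\|g\|_\infty(\|\ell_i\|_\infty+\|g\|_\infty),
$$

which implies the second. ∎

## 4 The residual conditionals family

In a $\mu$-conditionals family, a truncation error enters all later predictors. We avoid this by regressing on residuals. The device is borrowed from observation-driven time series models (Davis et al., 2003).

**Definition.** For a lower triangular matrix $A$, define recursively

$$
q_i(x):=\mu_0\Big(a_{ii}+\sum_{j<i}a_{ij}[x_j-q_j(x)]\Big).
$$

We call $q_A^{\rm res}(x):=\prod_iq_i(x)^{x_i}[1-q_i(x)]^{1-x_i}$ the *residual conditionals family*.

Since $q_i(x)$ depends only on $x_{1:i-1}$, a single pass with $O(d^2)$ operations draws a sample and evaluates its probability.

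**Theorem 4.1.** *Let $d$ be large and $\lambda:=(1-\varepsilon)\,4p(1-p)\lambda_d$. For every $M\in\mathcal M_d(p,\lambda)$, exactly one lower triangular matrix $A$ gives $q^{\rm res}_A$ the cross-moment matrix $M$. These solutions form a nested family.*

We keep $T_j$ and $\phi_j$, with $\mu=\mu_0$. In this section, $\tau:=d^{-\varepsilon/4}$, $\xi_j:=Y_j-f_j$ and $H_i:=\operatorname{span}(1,\xi_1,\dots,\xi_{i-1})$. Row $j$ now specifies $h_j\in H_j$, with $f_j=T_j(h_j)$. We call the first $i-1$ rows *regular* if they produce the prescribed moments and

$$
\|h_j\|\le\sqrt\lambda+2\tau,\qquad\|\phi_j(h_j)\|^2\le\tau^2/(2d)\qquad(j<i).
$$

In that case $\|\xi_j\|^2=1-\|f_j\|^2=1-o(1)$. The functions spanning $H_i$ are then orthogonal and nonzero, so $h_i$ determines row $i$.

**Lemma 4.2.** *Let the first $i-1$ rows be regular and $h\in H_i$.*

*(a) If $\|h\|\le\sqrt\lambda+2\tau$, then $\|\phi_i(h)\|^2\le\tau^2/(2d)$.*

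*(b) $\mathbb P(|h|\ge\|h\|/2)\ge c$, for a constant $c=c(p)>0$.*

*(c) There is a linear bijection $J\colon K_i\to H_i$ with $\|Jg-g\|\le\tau\|g\|$.*

*Proof.* For $h\ne0$, inequality (2) gives

$$
\mathbb P(|h|\ge\|h\|+t)\le2\exp\big(-(1-o(1))\,2s^2t^2/\|h\|^2\big).
$$

We have $|\phi_i(h)|\le(|h|-\kappa)_+$. In case (a), integrating the tail therefore yields

$$
\|\phi_i(h)\|^2\le\exp\big(-(1-o(1))\,2s^2\kappa^2/\lambda\big)=d^{-1/(1-\varepsilon)+o(1)}\le\tau^2/(2d).
$$

The tail bound also gives $\mathbb E(h^4)=O(\|h\|^4)$, and (b) follows from the Paley–Zygmund inequality.

For (c), put $J1:=1$ and $JY_j:=h_j+\xi_j=Y_j+\phi_j(h_j)$. If $g=b_0+\sum b_jY_j$, then

$$
\|Jg-g\|\le\sum|b_j|\,\|\phi_j(h_j)\|\le\tau\Big(\tfrac12\sum b_j^2\Big)^{1/2}\le\tau\|g\|.
$$

So $J$ is injective, and both spaces have dimension $i$. ∎

*Proof of Theorem 4.1.* Suppose the first $i-1$ rows are regular. On the ball $\{g\in K_i:\|g-\ell_i\|\le\tau\}$ we have $\|g\|\le1/2$ and $\|Jg\|\le\sqrt\lambda+2\tau$. By Lemma 4.2,

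$$
\|g-T_i(Jg)\|\le\|g-Jg\|+\|\phi_i(Jg)\|\le\tau.
$$

Hence $g\mapsto\ell_i+\Pi_i[g-T_i(Jg)]$ maps the ball into itself and has a fixed point $g$. The choice $h_i:=Jg$ solves (1) and preserves regularity.

Let $h'\in H_i$ be another solution of (1). Put $\Delta:=h'-h_i$ and $U:=T_i(h')-T_i(h_i)$. Then $U\perp K_i$ and $|U|\le\min\{|\Delta|,1/s\}$, so

$$
\mathbb E(U\Delta)=\mathbb E(U[\Delta-J^{-1}\Delta])\le2\tau\|\Delta\|\min\{\|\Delta\|,1/s\}.
$$

On the other hand, $U\Delta\ge0$ everywhere. By (b) and Chebyshev's inequality, the event $\{|h_i|\le\kappa/2,\ |\Delta|\ge\|\Delta\|/2\}$ has probability at least $c/2$. On this event $|U|\ge\frac12\min\{\|\Delta\|,\kappa\}$. Therefore

$$
\mathbb E(U\Delta)\ge\tfrac c8\|\Delta\|\min\{\|\Delta\|,\kappa\}.
$$

For large $d$, the two bounds force $\Delta=0$. By induction, the first $i$ rows are uniquely determined by the leading $i\times i$ block of $M$. This proves both uniqueness and nestedness. ∎

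## 5 The clipped Gaussian family

If point-wise evaluation is not required, we can reach $\lambda_d$ for every $p$. We combine the truncated Gaussian rounding of Charikar and Wirth (2004) with pairwise calibration in the manner of Emrich and Piedmonte (1991).

**Definition.** Fix $\sigma>0$. For $m\in(0,1)^d$ and a correlation matrix $R$, draw $Z\sim\mathcal N(0,R)$. Given $Z$, draw the $X_i$ independently with success probabilities $\mu_0(m_i+s_i[b_i+\sigma Z_i])$, where $b_i$ is the unique number for which $\mathbb E(X_i)=m_i$. We call these laws the *clipped Gaussian family*.

**Theorem 5.1.** *The clipped Gaussian family is nested. If $d$ is large and $\sigma^2=(1-\varepsilon/2)\lambda_d$, it attains each $M\in\mathcal M_d(p,(1-\varepsilon)\lambda_d)$ for exactly one pair $(m,R)$.*

*Proof.* Put $g_i:=T_i(b_i+\sigma Z_i)$. For $i\ne j$, the correlation of $X_i$ and $X_j$ is a continuous function $\psi_{ij}(r_{ij})=\mathbb E(g_ig_j)$. By Gaussian integration by parts, its derivative on $(-1,1)$ is $\sigma^2$ times the probability that neither argument is truncated. So $\psi_{ij}$ is strictly increasing, which proves uniqueness and nestedness.

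Let $\lambda:=(1-\varepsilon)\lambda_d$ and $\delta:=d^{-1-\varepsilon/2}$. For $|b|\le\sigma$, the Gaussian tail bound gives

$$
\|\phi_i(b+\sigma Z_i)\|^2\le\exp\big(-(1-o(1))\kappa^2/(2\sigma^2)\big)\le\delta.
$$

Thus $\mathbb E\,T_i(b+\sigma Z_i)$ changes sign on $[-\sigma,\sigma]$, and $|b_i|\le\sigma$. We may then write $g_i=w_iZ_i+\zeta_i$, where $|w_i-\sigma|\le\sqrt\delta$, $\|\zeta_i\|^2\le\delta$, and $\zeta_i$ is orthogonal to $1$ and $Z_i$. Since $\mathbb E(Z_j\mid Z_i)=r_{ij}Z_i$, we obtain

$$
|\psi_{ij}(r)-w_iw_jr|\le\delta\qquad(|r|\le1).
$$

As $|c_{ij}|\le\lambda<w_iw_j-\delta$, there is $r_{ij}$ with $\psi_{ij}(r_{ij})=c_{ij}$. Set $r_{ii}:=1$. The matrix $(w_iw_jr_{ij})$ differs from $C-I+\operatorname{diag}(w_i^2)$ by at most $d\delta$ in spectral norm. Its eigenvalues are at least $\min_iw_i^2-\lambda-d\delta>0$, so $R$ is a correlation matrix. ∎

## 6 Limits on the range of correlations

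### 6.1 Arbitrary nested families

The next bound does not depend on the form of the conditionals, the number of parameters or the cost of sampling. By Proposition 2.1, it applies to every monotonic link.

**Theorem 6.1.** *Let $d$ be large and $(1+\varepsilon)\lambda_d\le\lambda\le1$. For every nested family on $\mathbb B^d$, there is a feasible $M$ with means in $[p,1-p]$ such that the family does not attain $M(\lambda)$.*

A singular correlation matrix forces a linear identity, which is a standard tool in compatibility problems (see Phillips, 2026). We construct many targets which share their leading block but force different identities. Fix positive integers $a\le b$, and call $k$ *admissible* if $k=4abu^2$ for a positive integer $u$.

**Lemma 6.2.** *Let $k$ be admissible and $n\ge1$. Split $(k+1)n$ coordinates into consecutive blocks of length $n$, and let $Z_1,\dots,Z_k,W$ be the block averages of the $Y_i$. For each $e\in\{\pm1\}^k$, there is a binary distribution whose cross-moment matrix $M_e$ has the following properties.*

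*(a) The means are $1/2$ in the first $k$ blocks and $a/(a+b)$ in the last. The leading block of order $kn$ does not depend on $e$.*

*(b) Under any law with cross-moments $M_e(\lambda)$, we have $\mathbb E(Z_j^2)\ge\lambda$, and $G_e:=W-k^{-1/2}\sum_je_jZ_j$ satisfies $\mathbb E(G_e^2)=2(1-\lambda)/n$.*

*Proof.* Let $V\in\{\pm1\}^k$ be exchangeable, with sum $2bu$ with probability $a/(a+b)$ and sum $-2au$ otherwise. The sum has mean $0$ and second moment $k$, so the $V_j$ are centered and uncorrelated. Moreover, $k^{-1/2}\sum V_j$ is a standardized Bernoulli variable with success probability $a/(a+b)$.

Fill block $j$ with copies of $e_jV_j$, and the last block with copies of $k^{-1/2}\sum V_j$. Then (a) holds, $Z_j^2=1$ and $G_e=0$. The coefficient vector of $G_e$ has squared length $2/n$, which gives (b). ∎

The next proof is the classical tilting argument for lower bounds on tails.

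**Lemma 6.3.** *Let $\kappa_0^2:=a/b$ and $k\ge\lambda^{-3}$. Suppose a nested family attains all $M_e(\lambda)$, possibly padded. Then, for some $e$, the member attaining $M_e(\lambda)$ satisfies*

$$
\mathbb P(G_e\ge\lambda)\ge\exp\big(-(1+o(1))\kappa_0^2/(2\lambda)\big)
$$

*as $\lambda\to0$, uniformly in $k$ and $n$.*

*Proof.* By nestedness, the law of $Z$ does not depend on $e$. Put $\sigma^2:=|Z|^2/k$ and $\sigma_0^2:=\lambda(1-\lambda)$. Since $\sigma^2\le1$ and $\mathbb E(\sigma^2)\ge\lambda$, we have $\mathbb P(\sigma\ge\sigma_0)\ge\lambda^2$.

Fix such a value of $Z$ and draw $e$ uniformly. Let $c_j:=Z_j/|Z|$, so that $c_j^2\le2\lambda^2$. Put $S:=\sum e_jc_j$ and $t:=\kappa_0/\sigma_0+4$. Tilt the law of $e$ by the density $\exp(tS)/\prod\cosh(tc_j)$. Under the tilted law, $S$ has variance at most $1$ and mean

$$
\nu=\sum c_j\tanh(tc_j)\ge t-2\lambda^2t^3/3\ge t-1.
$$

The event $|S-\nu|\le2$ thus has tilted probability at least $3/4$. On it, the logarithm of the density is at most $2t+t^2/2$, because $x\tanh x-\log\cosh x\le x^2/2$. By symmetry, under the uniform law,

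$$
\mathbb P(S\le3-t)=\mathbb P(S\ge t-3)\ge\tfrac34\exp(-t^2/2-2t).
$$

If $S\le3-t$, then $k^{-1/2}\sum e_jZ_j=\sigma S\le-\kappa_0-\sigma_0\le-\kappa_0-\lambda$. Averaging over $Z$, we find a fixed $e$ for which this inequality has probability at least $\frac34\lambda^2\exp(-t^2/2-2t)$. Since $W\ge-\kappa_0$ always, it implies $G_e\ge\lambda$. ∎

*Proof of Theorem 6.1.* Choose $a/(a+b)\in[p,1/2]$ such that $\theta:=\kappa_0^2/[(1+\varepsilon/2)\kappa^2]<1$. Let $\lambda_0:=(1+\varepsilon/2)\lambda_d$. Take the least admissible $k\ge\lambda_0^{-3}$ and $n:=\lfloor d/(k+1)\rfloor=d^{1-o(1)}$, and pad to dimension $d$.

The targets $M_e(\lambda_0/\lambda)$ are feasible, and shrinking them by $\lambda$ gives $M_e(\lambda_0)$. If all of the latter were attained, the two lemmas would give

$$
2/n\ge\mathbb E(G_e^2)\ge\lambda_0^2\,d^{-\theta-o(1)}
$$

for some $e$. This is false for large $d$. ∎

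### 6.2 The truncated linear family

For $p=1/2$, Theorem 3.1 reaches half of $\lambda_d$. We show that the other half is really lost.

**Theorem 6.4.** *Let $d$ be large and $\lambda:=(1+\varepsilon)/(4\log d)$. The $\mu_0$-conditionals family does not attain all of $\mathcal M_d(1/2,\lambda)$.*

The idea is to collect rare truncation errors from many independent blocks, so that any one of them can saturate a long final block.

Assume that all these targets are attained. By padding, the same holds in every smaller dimension. By Proposition 2.1, the fitted law of each target is unique. It is therefore invariant under $Y\mapsto-Y$, and it is a product law if $C$ is block diagonal. Put

$$
\beta:=\varepsilon/12,\qquad D:=\big\lfloor\exp[(1-\beta)^3/(4\lambda)]\big\rfloor,\qquad N:=\lceil D^{\beta/10}\rceil,\qquad\tau:=D^{-\beta/2}.
$$

Then $d\ge D^{1+12\beta}$ and $\log d=O(\log D)$. Theorem 3.1 and Corollary 3.3, with $(D,\beta)$ in place of $(d,\varepsilon)$, apply to the first $D$ rows of every target under consideration.

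Given a target and a linear form $F$ in its coordinates with unit variance, define its *extension of length $n$* as follows. Append $2n$ coordinates with mean $1/2$, whose correlations with each other and with the old coordinates are those of

$$
w_k\Phi+\sqrt{1-w_k^2}\,\zeta_k\quad(1\le k\le 2n),\qquad\Phi:=\lambda F+\sqrt{1-\lambda^2}\,\zeta_0.
$$

Here the $\zeta_k$ are orthonormal and uncorrelated with the old coordinates. The loadings are $w_k:=w:=\sqrt\lambda/4$ for $k\le n$ and $w_k:=2w$ for $k>n$.

The correlation of $\Phi$ with any old linear form is at most $\lambda$ in absolute value. Hence, if the old correlation matrix has least eigenvalue $\omega$, the new one has least eigenvalue at least

$$
\min\{(1-\lambda^2)\omega,\ 1-\lambda/4\}.\tag{5}
$$

Let $W_1,W_2$ be the averages of the $Y_i$ over the two new blocks of length $n$. Then $G:=2W_1-W_2$ satisfies

$$
\mathbb E(G^2)=(5-8w^2)/n.\tag{6}
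$$

**Lemma 6.5.** *Suppose the old dimension is at most $D/2$ and $\|F\|_\infty\le N^3$. Suppose the extension has dimension at most $d$ and least eigenvalue at least $1-\lambda$. Let $\mathcal E:=\{F\ge N^{1/4}\}$ have positive probability. If $n\le D/2$ or $\mathbb P(\mathcal E)\ge D^{-3/2}$, then the fitted law satisfies $\mathbb P(G\ge1/2\mid\mathcal E)\ge1/2$.*

*Proof.* Index the first new block by $k=1,\dots,n$. Regression in the one-factor model gives

$$
\ell_1=w\lambda F,\qquad\ell_k=\frac{r\ell_1+\sum_{j<k}Y_j}{r+k-1},\qquad r:=\frac{1-w^2}{w^2(1-\lambda^2)},\tag{7}
$$

where the sum runs over this block. In particular, $\ell_{k+1}=\ell_k+\eta_k/(r+k)$ and $\|\ell_k\|_\infty\le N^3$. Also, $r$ has order $\log d$.

We first show that

$$
y_k:=(r+k-1)^2\|f_k-\ell_k\|^2\le1\qquad(k\le n).\tag{8}
$$

Corollary 3.3 gives $y_1\le r^2\tau^2\le1/2$.

For the inductive step, note that $f_{k+1}$ is closest to $\ell_{k+1}$ among all $[-1,1]$-valued $f$ with projection $\ell_{k+1}$. Indeed, $(f-f_{k+1})(f_{k+1}-h_{k+1})\ge0$ point-wise and $f-f_{k+1}\perp h_{k+1}$. These give $\|f\|\ge\|f_{k+1}\|$, and Pythagoras' theorem applies.

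Suppose $y_k\le1$. Then

$$
x:=\|f_k-\ell_k\|^2/\|\eta_k\|^2\le2(r+k-1)^{-2}\le1/(r+k),
$$

so $\alpha:=(r+k-1)/[(r+k)(1-x)]$ lies in $[0,1]$. Consider the $[-1,1]$-valued function

$$
f:=\alpha f_k+(1-\alpha)Y_k=\ell_{k+1}+\alpha(f_k-\ell_k-x\eta_k).
$$

We have $\mathbb E([f_k-\ell_k]\eta_k)=\|f_k-\ell_k\|^2$. The last bracket is therefore orthogonal to the constants and to all coordinates up to $Y_k$, and its squared norm is $(1-x)\|f_k-\ell_k\|^2$. Comparing $f_{k+1}$ with $f$ gives $y_{k+1}\le y_k/(1-x)$. Since

$$
\prod_{k\ge1}\big[1-2(r+k-1)^{-2}\big]\ge1-2/(r-1)\ge1/2,
$$

the bound (8) follows.

Now let $z_k:=\mathbb E(1-Y_k\mid\mathcal E)=\mathbb E(1-f_k\mid\mathcal E)$. Let $\bar z_k$ be the average of $z_1,\dots,z_k$, with $\bar z_0:=0$. On $\mathcal E$ we have $\ell_1\ge1$, so (7) gives $\mathbb E((1-\ell_k)_+\mid\mathcal E)\le\bar z_{k-1}$. There are two cases.

- For $k\le D/2$, Corollary 3.3 gives $1-f_k\le(1-h_k)_+\le(1-\ell_k)_++\tau N^3$.
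- For $k>D/2$, the bound (8) gives $\mathbb E(|f_k-\ell_k|\mid\mathcal E)\le(2/D)\,\mathbb P(\mathcal E)^{-1/2}\le2D^{-1/4}$.

In both cases $z_k\le\bar z_{k-1}+D^{-\beta/6}$, and so $\bar z_k\le\bar z_{k-1}+D^{-\beta/6}/k$. Hence

$$
\mathbb E(1-W_1\mid\mathcal E)=\bar z_n\le D^{-\beta/6}(1+\log d)=o(1).
$$

By Markov's inequality, $W_1\ge3/4$ with conditional probability at least $1/2$. As $W_2\le1$, this implies $G\ge1/2$. ∎

*Proof of Theorem 6.4.* Put $\lambda_0:=(1-\beta)\lambda$, $L:=\lfloor10/\beta\rfloor-4$ and $\pi_l:=(N/16)^lD^{-2-10\beta}$. For large $d$,

$$
2^LN^{L+3}\le D/2,\qquad(1-\lambda^2)^L(1-\lambda_0)\ge1-\lambda,\qquad D^{-1-11\beta}\le\pi_L\le1/N.
$$

For $l=0,\dots,L-1$, we construct a target of dimension at most $2^lN^{l+3}$ whose correlation matrix has least eigenvalue at least $(1-\lambda^2)^l(1-\lambda_0)$. It comes with a linear form $F_l$ of unit variance such that

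$$
\|F_l\|_\infty\le N^2,\qquad\mathbb P(F_l\ge N^{3/4})\ge\pi_l.\tag{9}
$$

For $l=0$, take $M_e(\lambda_0)$ from Lemma 6.3, with $a=b=1$, $n=N^2$ and the least admissible $k\ge\lambda_0^{-3}$. Put $F_0:=G_e/\|G_e\|$. We have $|G_e|\le1+\sqrt k$ and $1/N\le\|G_e\|\le\sqrt2/N$. Moreover,

$$
\mathbb P(G_e\ge\lambda_0)\ge D^{-2/(1-\beta)^4-o(1)}\ge\pi_0,
$$

so (9) holds.

Given level $l$, form the block diagonal target with $N$ copies. Let $F$ be the sum of the $N$ copies of $F_l$, divided by $\sqrt N$. The copies are independent and symmetric. For such variables $U_j$, Lévy's inequality states that $\mathbb P(\max|U_j|\ge t)\le2\,\mathbb P(|\sum U_j|\ge t)$. Therefore

$$
\mathbb P(F\ge N^{1/4})\ge\tfrac14\big[1-(1-\pi_l)^N\big]\ge N\pi_l/8=2\pi_{l+1}.
$$

If $l<L-1$, take the extension of length $N^2$ and put $F_{l+1}:=G/\|G\|$. By (5), (6) and Lemma 6.5, it has all the required properties.

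If $l=L-1$, take instead the extension of length $n:=\lfloor d/3\rfloor$. Lemma 6.5 applies because $\pi_L\ge D^{-3/2}$. With (6), it gives

$$
5/n\ge\mathbb E(G^2)\ge\pi_L/4\ge D^{-1-11\beta}/4.
$$

This contradicts $d\ge D^{1+12\beta}$. ∎

## 7 Discussion

We first verify the bounds quoted for the two standard families. The examples have means $1/2$, so they apply for every $p$.

For the linear family of Qaqish (2003), take $d-1$ uncorrelated coordinates, which that family makes independent. Give the last coordinate correlation $\lambda/\sqrt{d-1}$ with each of them. Then $\|\ell_d\|_\infty=\lambda\sqrt{d-1}$, and this must not exceed $1$.

For the Gaussian copula of Emrich and Piedmonte (1991), take $M_e(\lambda)$ with $a=b=1$, $k=4$ and $n=\lfloor d/5\rfloor$. A binary correlation $c$ requires the latent correlation $\sin(\pi c/2)$. With $x:=\pi\lambda/2$, the latent analogue of $G_e$ would have variance at most $2/n+2\sin x-4\sin(x/2)$. This is nonnegative only if $\lambda=O(d^{-1/3})$.

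For $p=1/2$, the results are as follows.

| Family | Scope | Explicit mass function |
|---|---|---|
| Linear conditionals | $O(d^{-1/2})$ | yes |
| Gaussian copula | $O(d^{-1/3})$ | no |
| Truncated linear conditionals | $\sim1/(4\log d)$ | yes |
| Residual conditionals | $\ge(1-o(1))/(2\log d)$ | yes |
| Clipped Gaussian, with suitable $\sigma$ | $\sim1/(2\log d)$ | no |
| Any nested family | $\le(1+o(1))/(2\log d)$ | – |

These are worst-case statements for fixed $p$ and large $d$, and particular targets may need much less shrinkage. We have not analyzed the cost of computing the parameters. Theorem 3.1 does not cover the logistic link. For $p<1/2$, we do not know whether a family with an explicit mass function reaches the optimal factor $\lambda_d$.
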